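\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HS}{{\rm HS}}
\newcommand{\NET}{{\rm NET}}
\newcommand{\cT}{{\cal T}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Exact Learning of Read-Once Networks of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonoverlapping perceptron network is a read-once formula whose gates are
halfspaces. These networks have been known since 1994 to be approximately
learnable from random examples and membership queries. Exact algorithms were
known when the gates are unweighted or have bounded fan-in.

We solve the exact learning problem for weighted gates, with no restriction on
the depth or the fan-in and no knowledge of the tree. For Boolean inputs and
weights in $\{0,1,\ldots,t\}$ we give a proper algorithm that uses membership
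queries alone and runs in time $n^{O(t)}$. The exponent is optimal up to a
constant factor, even for one gate. For arbitrary real weights and inputs in
$\{0,\ldots,k-1\}$ we give a proper algorithm with membership and equivalence
queries that runs in time polynomial in $n$ and $\log k$.
\end{abstract}

\section{Introduction}
A {\it halfspace} $[w_1z_1+\cdots+w_mz_m\ge u]$ takes the value $1$ when the
inequality holds and $0$ when it fails. A {\it nonoverlapping perceptron
network}, or {\it network} for short, is a rooted tree in which the leaves
carry distinct variables and each inner node applies a halfspace to the values
of its children. Our subject is learning an unknown network $f$ on $n$
variables in Angluin's model~\cite{A88}. A {\it membership query} returns
$f(a)$ for an assignment $a$ of the learner's choice. An {\it equivalence
query} proposes a hypothesis and returns either ``yes'' or an assignment on
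which the hypothesis is wrong. The learner is given neither the tree nor the
weights, and its output must agree with $f$ everywhere. It is {\it proper} if
all its hypotheses belong to the class being learned.

These are the feedforward threshold networks in which every unit has one
outgoing wire. They also describe voting in several tiers, where each
committee decides by a weighted vote and passes its decision to the committee
above it. The question is then whether the whole procedure can be recovered by
observing only final decisions.

Angluin, Hellerstein and Karpinski~\cite{AHK93} showed that membership queries
suffice for monotone read-once formulas with AND and OR gates. Bshouty,
Hancock, Hellerstein and Karpinski~\cite{BHHK94} extended this to threshold
gates in which all weights equal $1$; see also~\cite{HNW93}. When equivalence
queries are added, one can allow all symmetric gates and all gates of constant
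fan-in~\cite{BHH95}. These results do not cover gates of unbounded fan-in with
weights $1$ and $2$. For weighted gates, Hancock, Golea and
Marchand~\cite{HGM94} gave a PAC algorithm with membership queries. It needs
random examples, and it returns an approximation of the target. A single
weighted gate can be learned exactly, from equivalence queries by Maass and
Tur\'an~\cite{MT94}, and from $n^{O(t)}$ membership queries by Abasi, Abdi and
Bshouty~\cite{AAB14} when its weights are in $\{0,\ldots,t\}$. To our
knowledge, exact learning of weighted networks has remained open in both query
models.

We settle both cases. Our first algorithm learns Boolean networks with weights
in $\{0,\ldots,t\}$ in time $n^{O(t)}$ from membership queries alone
(Theorem~\ref{main}). For weights in $\{-t,\ldots,t\}$ it needs, in addition,
at most $n+1$ equivalence queries (Theorem~\ref{signed}). Our second algorithm
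learns networks with arbitrary real weights over $\{0,\ldots,k-1\}^n$ in time
$poly(n,\log k)$ from both kinds of queries (Theorem~\ref{general}). Its proof
shows more generally that, for monotone gates, learnability from membership
and equivalence queries is preserved by read-once composition
(Theorem~\ref{closure}). The algorithms for networks are deterministic and
proper.

The queries used in these results are necessary. Abboud et al.~\cite{AAB99}
proved that one gate with weights in $\{0,\ldots,t\}$ requires $\Omega(n^t)$
membership queries for fixed $t$, and that one gate with weights in
$\{-1,0,1\}$ requires exponentially many. Exponentially many are also required
for unbounded non-negative weights; see~\cite{CV10}. Without membership
queries, even read-once formulas are hard to learn under cryptographic
assumptions~\cite{KLV94,KV94}.

The following example shows what weights do to the problem. For $t\ge3$ and
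$|S|=t-2$ consider
$$\Big[\,x+y+t\sum_{i\in S}z_i+(t-1)\sum_{i\notin S}z_i\ \ge\ (t-1)^2+1\Big].$$
Every setting of the $z_i$ leaves either a constant or $x\vee y$, except for
one setting, which leaves $x\wedge y$. Thus $x$ and $y$ appear to feed an OR
gate that does not exist. In a network, each of these inputs may be a large
unknown subtree, and the gate may be hidden under many others.

We find such exceptions with the idea of~\cite{AAB14}. That paper uses a
zero-sum argument to move any relevant event of a small-weight halfspace into
a Hamming ball of radius $O(t)$ around a boundary point. We show that one can
list $n^{O(t)}$ assignments which, at {\it every} gate of the network, run
through such a ball of input vectors while the gate is visible at the root.
The list is built without knowing the tree. A second ingredient turns each
exception into a permanent fact about the tree. Justifying assignments, pairs
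of minterms and maxterms, and the contraction of a subformula to one variable
are standard tools for read-once formulas~\cite{AHK93,HNW93,BHHK94,HGM94,BHH95}.

Section~2 contains the definitions and these two ingredients. Section~3
describes a procedure that builds a tentative tree and corrects it. Section~4
derives the learning algorithms.

\section{Definitions and Preliminary Results}
We write $[t]=\{1,\ldots,t\}$. The distance between two Boolean vectors is
their Hamming distance. The class $\HS_t$ consists of the halfspaces on Boolean
variables with weights in $\{0,\ldots,t\}$, where $t\ge1$. Two published
results are used in the proofs.
\begin{itemize}
\item[(A)] A deterministic algorithm properly learns $\HS_t$ on $n$ variables
from membership queries in time $n^{O(t)}$~\cite{AAB14}.
\item[(B)] A deterministic algorithm properly learns halfspaces over
$\{0,\ldots,k-1\}^n$ from equivalence queries in time
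$poly(n,\log k)$~\cite{MT94}.
\end{itemize}

\subsection{Main Lemma}
We begin with the zero-sum argument of~\cite{AAB14}, in a form that allows
differences larger than $t$. This way of ordering a sum also appears in
Lambert~\cite{L87}.

\begin{lemma}\label{exch}
Let $w\in[t]^m$ and $b\in\{0,1\}^m$. Let $q$ be a subset sum of $w$ and put
$r=q-w\cdot b$. There is $y\in\{0,1\}^m$ with $w\cdot y=q$ whose distance from
$b$ is less than $t+\max(t,|r|)$.
\end{lemma}
\begin{proof}
Take $y$ with $w\cdot y=q$ as close to $b$ as possible, and consider the terms
$w_i(y_i-b_i)$ with $y_i\ne b_i$. They add up to $r$. No nonempty set of them
adds up to $0$, because undoing those changes would give a closer $y$. This
settles $r=0$, and by symmetry we may assume $r>0$.

Add the terms one at a time. When the running sum is at most $0$, take a
positive term. One is left since $r>0$. When the running sum is positive, take
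a negative term if one is left. If none is left, the remaining terms raise the
sum monotonically to $r$. All running sums, including the initial $0$, lie
between $-t+1$ and $\max(t,r)$, and they are distinct. So there are fewer than
$t+\max(t,r)$ terms.
\end{proof}

Let $[w\cdot z\ge u]$ be a halfspace with $w\in[t]^m$ and integer $u$, and
split its inputs into two sets $I$ and $J$. Put $W=\sum_{i\in I}w_i$ and
$$\gamma_q=\Big[\,q+\sum_{i\in I}w_iz_i\ge u\Big].$$
A number $q$ is {\it live} if it is a subset sum of $w_J$ and $\gamma_q$ is not
constant. The last condition means $u-W\le q<u$. The next lemma says that if
the inputs in $I$ can act in two different ways, then they do so near every
boundary point.

\begin{lemma}\label{gate}
Let $b\in\{0,1\}^m$ satisfy $u\le w\cdot b<u+t$. Suppose $\gamma_q$ is not the
same function for all live $q$. Then there are two vectors in $\{0,1\}^J$
whose weights are live and give different functions. Each has distance less
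than $5t$ from $b_J$, and its weight differs from $w_J\cdot b_J$ by less than
$4t$.
\end{lemma}
\begin{proof}
Consecutive subset sums of $w_I$, and of $w_J$, differ by at most $t$. It
follows that live numbers $q,q'$ with $q'\ge q+t$ give different functions.
Indeed, $1\le u-q'\le W$, so the least subset sum $p$ of $w_I$ with
$p\ge u-q'$ satisfies $p<u-q'+t\le u-q$. An input of weight $p$ separates
$\gamma_q$ from $\gamma_{q'}$.

Let $q_0=w_J\cdot b_J$, so that $u-W\le q_0<u+t$. If $q_0<u$ put $q_1=q_0$.
Otherwise let $q_1$ be the largest subset sum of $w_J$ below $u$. It is live,
since some live number exists, and $q_1\ge u-t$. In both cases $q_1$ is live
and $|q_1-q_0|<2t$.

Let $q_2$ be a live number nearest to $q_1$ with
$\gamma_{q_2}\ne\gamma_{q_1}$. Every subset sum strictly between $q_1$ and
$q_2$ is live and gives $\gamma_{q_1}$, so it differs from $q_1$ by less than
$t$. Hence $|q_2-q_1|<2t$ and $|q_2-q_0|<4t$. Now apply Lemma~\ref{exch} to
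$q_1$ and to $q_2$.
\end{proof}

\subsection{Networks}
Let $X$ be the set of variables. We identify $x_i$ with its index $i$. Each
variable ranges over $\{0,\ldots,k-1\}$ or over $\{0,1\}$, and a variable with
two values is called {\it Boolean}. The inner nodes of a network are its
{\it gates}. The root is always a gate, and a gate without children is a
constant. For a node $N$, let $V(N)$ be the set of variables in its subtree and
let $h_N$ be the function it computes. We say that $N$ {\it contains} the
variables in $V(N)$. The class $\NET_t$ consists of the functions of Boolean
variables that are computed by networks with weights in $\{0,\ldots,t\}$. For
such networks we take the thresholds to be integers.

A {\it restriction} of $f$ fixes some variables and confines some others to
two values, of which the smaller is renamed $0$ and the larger $1$. A
restriction of a network is computed by the same tree with the fixed leaves
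removed. Non-negative weights remain non-negative, and $\NET_t$ is closed under
restrictions.

A {\it justifying pair} for $i$ is a pair of assignments that differ only in
$x_i$ and on which $f$ differs. A variable is {\it relevant} if it has such a
pair.

The complement of a halfspace on a finite domain is a halfspace with the
opposite weights. Working down from the root, we can therefore replace every
weight by its absolute value, provided that we {\it reflect} some variables,
that is, reverse the order of their values. A justifying pair shows whether
its variable has to be reflected. So once justifying pairs for all variables
are known, we may assume that the weights are non-negative. We make this
assumption until the end of Section~3. All functions $h_N$ are then monotone.

\subsection{Modules and Conflicts}
Let $f$ be monotone and let $M\subseteq X$ be nonempty. We write $0_M$ and
$1_M$ for the least and the greatest assignment to $M$. A {\it context} for $M$
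is an assignment $c$ to $X\sm M$. It defines a function $f_c$ on $M$. The
context is {\it live} if $f_c$ is not constant, that is, if $f_c(0_M)=0$ and
$f_c(1_M)=1$. Two queries decide this.

The set $M$ is a {\it module} if all its live contexts give the same function,
which is then denoted $f_M$. This notion is classical~\cite{BE65,B05}. For
every gate $G$ the set $V(G)$ is a module, because each context gives $0$, $1$
or $h_G$. A {\it conflict} for $M$ consists of two live contexts $c,c'$ and an
assignment $x$ to $M$ with $f_c(x)\ne f_{c'}(x)$.

A conflict shows that a variable is missing from $M$. The following lemma
finds one, even if $c$ and $c'$ are not joined by a path of live contexts.

\begin{lemma}\label{grow}
Given a conflict for $M$, one can find, in polynomial time and with $O(n^2)$
membership queries, a variable outside $M$ that belongs to every module
containing $M$.
\end{lemma}
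\begin{proof}
Let $N\supseteq M$ be any module. The procedure will not depend on $N$. If a
context $e$ is live for $M$, then its part outside $N$ is live for $N$, and so
\begin{equation}\label{inside}
f_e(x)=f_N(x,e_{N\sm M}).
\end{equation}
Thus two live contexts that give different functions differ somewhere in $N$.

Let $D$ be the set on which $c$ and $c'$ differ. For $i\in D$ let $c^i$ be $c$
with $c_i$ replaced by $c'_i$, and define $c^{ij}$ in the same way. Suppose
some $c^i$ is live. If $f_{c^i}(x)\ne f_c(x)$, output $i$. It lies in $N$
by~(\ref{inside}). Otherwise replace $c$ by $c^i$. We still have a conflict,
and $D$ is smaller.

We may thus assume that no $c^i$ is live. Call $i\in D$ {\it rising} if
$c_i<c'_i$ and {\it falling} otherwise. By monotonicity, $f_{c^i}\equiv1$ for
rising $i$ and $f_{c^j}\equiv0$ for falling $j$. Define a directed graph on
$D$. For each rising $i$ and falling $j$, it has the arc $i\to j$ if
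$f_{c^{ij}}\equiv1$, and the arc $j\to i$ if $f_{c^{ij}}\equiv0$. Output any
vertex of a strongly connected component that no arc leaves.

To see that this vertex is in $N$, put $D_1=D\cap N$ and $D_2=D\sm N$. We know
that $D_1\ne\emptyset$. If $i\in D_1$ is rising, then $c^i$ and $c$ agree
outside $N$, so $f_N(0_M,c^i_{N\sm M})=1$. If $D_1$ had only rising variables,
monotonicity would give $f_N(0_M,c'_{N\sm M})=1$, contrary to~(\ref{inside})
for the live context $c'$. Symmetrically, $D_1$ cannot have only falling
variables. So it has variables of both kinds.

Let $i\in D_2$ be rising. Then $f_{c^i}(0_M)=1$, whereas
$f_N(0_M,c_{N\sm M})=0$. So the part of $c^i$ outside $N$ is not live for $N$,
and it forces $f=1$. Hence, for every falling $j\in D_1$, the graph has the arc
$i\to j$ and not the arc $j\to i$. The same holds with the two kinds exchanged.
Therefore every vertex of $D_2$ has an arc into $D_1$, and no arc goes from
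$D_1$ to $D_2$. A strongly connected component that no arc leaves must then lie
in $D_1$.
\end{proof}

The sets that we will examine have a special form. A nonempty set $M$, other
than a single Boolean variable, is a {\it star} of a network if every gate that
contains two variables of $M$, or a non-Boolean variable of $M$, contains all
of $M$. The lowest gate that contains $M$ is its {\it center}.

\begin{lemma}\label{star}
If $M$ is a star, then $f_c$ is a halfspace for every context $c$. If all
variables are Boolean, then $f_c$ is constant or is obtained from the center by
fixing some inputs and substituting distinct variables for the others. In
particular, $f_c\in\HS_t$ if the weights are in $\{0,\ldots,t\}$.
\end{lemma}
\begin{proof}
Let $G$ be the center. A child of $G$ is either a leaf, or a gate that contains
at most one variable of $M$, which is then Boolean. So under $c$ each child
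computes a constant or a variable of $M$. Under $c$ the root computes $0$, $1$
or the value of $G$.
\end{proof}

\subsection{Properties of Networks with Small Weights}
In this subsection $f\in\NET_t$, and a justifying pair is given for every
variable. Fix a network for $f$ and delete the nodes that contain no variable,
adjusting the thresholds. Since all variables are relevant, every $h_N$ is
nonconstant and every weight is in $[t]$.

We identify an assignment with the set of its variables that equal $1$. A
{\it minterm} is a minimal set $A$ with $f(A)=1$. A {\it maxterm} is a minimal
set $B$ with $f(X\sm B)=0$. Every minterm meets every maxterm.

Let $S$ and $S\cup\{i\}$ be the justifying pair for $i$. By deleting elements
one at a time we find a minterm $A_i\subseteq S\cup\{i\}$ and a maxterm
$B_i\subseteq X\sm S$. Then $A_i\cap B_i=\{i\}$. Put
$$A_i'=A_i\sm\{i\},\qquad U_i=X\sm(A_i\cup B_i).$$
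For $j\in B_i\sm\{i\}$, the minimality of $B_i$ gives
$f(A_i'\cup U_i\cup\{j\})=1$. Again by deleting elements, we find a minimal set
$$T_{ij}\subseteq U_i\cup\{j\}\quad\mbox{with}\quad f(A_i'\cup T_{ij})=1.$$
All of this takes $O(n^3)$ queries. Let $\cT$ be the list of all assignments
$$(A_i\sm R)\cup\bigcup_{j\in L}T_{ij},$$
where $i\in X$, $R\subseteq A_i$, $L\subseteq B_i\sm\{i\}$ and
$|R|+|L|\le10t$. It has at most $n(n+1)^{10t}$ members.

We record how these sets are placed in the tree.

\begin{lemma}\label{terms}
Let $N$ be a node.
\begin{enumerate}
\item If $A_i$ meets $V(N)$, then $A_i\cap V(N)$ is a minterm of $h_N$. If
$B_i$ meets $V(N)$, then $B_i\cap V(N)$ is a maxterm of $h_N$.
\item If $i\in V(N)$, then every context for $V(N)$ that includes
$A_i\sm V(N)$ and is disjoint from $B_i$ is live.
\item If $i,j\in V(N)$ and $j\in B_i\sm\{i\}$, then $T_{ij}\subseteq V(N)$ and
$h_N(A_i'\cup T_{ij})=1$.
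\end{enumerate}
\end{lemma}
\begin{proof}
Deleting any element of $A_i\cap V(N)$ from $A_i$ changes $f$, so it changes
$h_N$ from $1$ to $0$. Hence $A_i\cap V(N)$ is a minterm of $h_N$, and
$A_i\sm V(N)$ is a live context. Dually, $B_i\cap V(N)$ is a maxterm and
$X\sm(B_i\cup V(N))$ is a live context. A context that lies between two live
contexts is live. This proves 1 and 2.

By 2, $f(A_i'\cup T)=h_N(A_i'\cup T)$ for every $T\subseteq U_i\cup\{j\}$.
Together with the minimality of $T_{ij}$, this gives 3.
\end{proof}

The next lemma provides a ball at every gate. The point of the proof is to
enter the gate through its lightest input.

\begin{lemma}\label{ball}
Let $G$ be a gate that applies $[w\cdot z\ge u]$. There is an input vector $b$
with $u\le w\cdot b<u+t$ and the following property. For every $z$ at distance
at most $10t$ from $b$, there is $S\in\cT$ on which the children of $G$ take
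the values $z$, and for which $S\sm V(G)$ is a live context for $V(G)$.
\end{lemma}
\begin{proof}
Let $P$ be a child of least weight $w_P$, and let $i\in V(P)$. Let $b$ be the
vector of values of the children on $A_i$. By Lemma~\ref{terms}, a child has
value $1$ in $b$ exactly when it meets $A_i$. Deleting $i$ turns off both $P$
and $G$, so $u\le w\cdot b<u+w_P\le u+t$.

We claim that every child other than $P$ meets exactly one of $A_i$ and $B_i$.
It cannot meet both, since it would then have a minterm disjoint from a
maxterm. Let $W_0$ be the total weight of the children that meet neither. On
$X\sm B_i$, the children of value $1$ are those that do not meet $B_i$, and $G$
has value $0$. Therefore
$$(w\cdot b-w_P)+W_0<u\le w\cdot b.$$
So $W_0<w_P$. Since $P$ is lightest, no child meets neither set.

Let $N\ne P$ be a child, and let $j\in B_i\cap V(N)$. Consider the assignments
$A_i'\cup T$ with $T\subseteq U_i\cup\{j\}$. On all of them, the children other
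than $N$ that meet $B_i$, including $P$, have value $0$. By the claim, the
remaining children other than $N$ have value $1$. The context for $V(G)$ is
live by Lemma~\ref{terms}. So on these assignments $f$ depends only on the
value of $N$. Since $f(A_i')=0$, we get $T_{ij}\subseteq V(N)$ and
$h_N(T_{ij})=1$.

Now let $z$ be given. For each child that must change from $1$ to $0$, put one
of its variables from $A_i$ into $R$. For each child that must change from $0$
to $1$, put one of its variables from $B_i$ into $L$. The resulting member of
$\cT$ changes exactly these children, and it agrees with $A_i$ outside $V(G)$.
\end{proof}

We can now show that $\cT$ detects every star that is not a module.

\begin{lemma}\label{test}
Let $M$ be a star. Suppose that all live contexts of the form $S\sm M$ with
$S\in\cT$ give the same function $g$. Then $M$ is a module.
\end{lemma}
\begin{proof}
Let $G$ be the center, and let it apply $[w\cdot z\ge u]$. For $i\in M$ let
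$N_i$ be the child of $G$ that contains $i$. These children are distinct. Let
$I$ be the set of them, identified with $M$, and let $J$ be the set of the
other children. Define $W$ and $\gamma_q$ as in Section~2.1.

Under a context $c$ for $M$, the child $N_i$ computes either $x_i$ or a
constant. In the second case we call it {\it stuck}. Let $q(c)$ be the total
weight of the children in $J$ that have value $1$. If the part of $c$ outside
$V(G)$ is live, then $f_c$ is $\gamma_{q(c)}$ with the stuck inputs fixed.
Otherwise $f_c$ is constant.

For $i\in M$ we have $A_i\in\cT$, and the context $A_i\sm M$ gives a function
that depends on $x_i$. So $g$ depends on every variable of $M$. It follows that
\begin{equation}\label{free}
\mbox{a live context $c$ from $\cT$ has no stuck child, and }\gamma_{q(c)}=g.
\end{equation}

\medskip\noindent
{\bf Step I. The children $N_i$.}
Fix $i\in M$. Suppose $A_i\cap V(N_i)$ has an element $r\ne i$. Passing from
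$A_i$ to $A_i\sm\{r\}\in\cT$ makes $N_i$ stuck at $0$ and changes nothing
outside $V(N_i)$. The new context gives $g|_{x_i=0}$, and by~(\ref{free}) it is
not live. So $g|_{x_i=0}\equiv0$.

Suppose $B_i\cap V(N_i)$ has an element $j\ne i$. By part 3 of
Lemma~\ref{terms}, passing from $A_i$ to $A_i\cup T_{ij}\in\cT$ makes $N_i$
stuck at $1$ and changes nothing outside $V(N_i)$. So $g|_{x_i=1}\equiv1$.

These cannot both happen, for then $g=x_i$, although $|M|\ge2$. By
Lemma~\ref{terms}, if the first does not happen then $\{i\}$ is a minterm of
$h_{N_i}$, and if the second does not happen then $\{i\}$ is a maxterm. Thus
$N_i$ is of one of three types:
\begin{itemize}
\item {\it plain}: $h_{N_i}=x_i$;
\item {\it AND}: $h_{N_i}\le x_i$ and $g|_{x_i=0}\equiv0$;
\item {\it OR}: $h_{N_i}\ge x_i$ and $g|_{x_i=1}\equiv1$.
\end{itemize}
An AND child can be stuck only at $0$, and an OR child only at $1$. An AND
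child $N_i$ and an OR child $N_j$ cannot both exist, as $x_i=0$, $x_j=1$ would
force $g$ to be both $0$ and $1$.

\medskip\noindent
{\bf Step II. Every live number $q$ has $\gamma_q=g$.}
By~(\ref{free}), some live number gives $g$. Suppose another does not. Take $b$
from Lemma~\ref{ball}. By Lemma~\ref{gate} there is $y\in\{0,1\}^J$, at
distance less than $5t$ from $b_J$, whose weight $q$ is live and satisfies
$$\gamma_q\ne g,\qquad |q-w_J\cdot b_J|<4t.$$
Call a child {\it bad} if it is an AND child with value $0$ in $b$, or an OR
child with value $1$ in $b$. Obtain $z$ from $b$ by replacing $b_J$ with $y$
and flipping $5t$ bad children, or all of them if there are fewer. Let
$S\in\cT$ realize $z$ as in Lemma~\ref{ball}, and put $c=S\sm M$. Then
$q(c)=q$.

If no child is stuck under $c$, then $f_c=\gamma_q$, contrary to~(\ref{free}).
So some child is stuck. It must be a bad child that was not flipped, and hence
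exactly $5t$ children were flipped.

If the bad children are of AND type, there is no OR child, so
$f_c(0_M)=[q\ge u]=0$. Also $w\cdot z\ge w\cdot b-4t+5t\ge u$, so $f(S)=1$.
If they are of OR type, there is no AND child, so $f_c(1_M)=[q+W\ge u]=1$.
Also $w\cdot z\le w\cdot b+4t-5t<u$, so $f(S)=0$. In both cases $c$ is live and
has a stuck child, again contrary to~(\ref{free}).

\medskip\noindent
{\bf Step III. Arbitrary contexts.}
Let $c$ be any live context for $M$. Then $\gamma_{q(c)}$ is not constant, so
it equals $g$ by Step~II. By Step~I, a stuck child would make $f_c$ constant.
So no child is stuck, and $f_c=g$.
\end{proof}

This gives a test that needs no equivalence queries.

\begin{lemma}\label{alg}
Given a star $M$, one can use membership queries and time $n^{O(t)}$ either to
find a conflict for $M$, or to conclude correctly that $M$ is a module and
find a representation of $f_M$ in $\HS_t$.
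\end{lemma}
\begin{proof}
Take $i\in M$ and the live context $c=A_i\sm M$. By Lemma~\ref{star},
$f_c\in\HS_t$. Learn it with~(A), and let $Q$ be the set of queries asked.
Since (A) is deterministic and exact, no other function in $\HS_t$ agrees with
$f_c$ on $Q$.

For every live context $c'$ from $\cT$, compare $f_{c'}$ with $f_c$ on $Q$. A
disagreement is a conflict. If there is none, then each such $f_{c'}$, being in
$\HS_t$, equals $f_c$. Lemma~\ref{test} then shows that $M$ is a module.
\end{proof}

\section{Building the Tree}
In this section $f$ is computed by an unknown network $F$ with non-negative
real weights, and a justifying pair is given for every variable. The variables
need not be Boolean.

We keep a table of sets $C_{ij}=C_{ji}\subseteq X$ for $i,j\in X$, where $i=j$
is allowed. Initially $C_{ij}=\{i,j\}$. The sets only grow, and they always
satisfy two conditions.
\begin{itemize}
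\item[(T1)] Every gate of $F$ that contains $i$ and $j$ contains $C_{ij}$.
\item[(T2)] If $i',j'\in C_{ij}$, then $C_{i'j'}\subseteq C_{ij}$.
\end{itemize}

A {\it pass} uses the table to build restrictions $f=f_0,f_1,\ldots,f_m$, where
$f_s$ has the variable set $X_s$, together with justifying pairs for all their
variables. A pair $i,j\in X_{s-1}$ is {\it eligible} if $i\ne j$, or if $i=j$
is not Boolean in $f_{s-1}$. As long as there is an eligible pair, step $s$
does the following.
\begin{enumerate}
\item Choose an eligible pair $i,j$ for which $M_s=C_{ij}\cap X_{s-1}$ has the
fewest elements.
\item Let $a^0,a^1$ be the justifying pair for $i$, with $f_{s-1}(a^0)=0$ and
$f_{s-1}(a^1)=1$. Their common part outside $M_s$ is a live context $c$. Put
$g_s=(f_{s-1})_c$.
\item Obtain $f_s$ by fixing $M_s\sm\{i\}$ as in $a^0$ and confining $x_i$ to
$\{a^0_i,a^1_i\}$. For an assignment $x$ to $X_{s-1}$, let $\pi_s(x)$ be the
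assignment to $X_s$ that agrees with $x$ outside $M_s$ and gives $i$ the bit
$g_s(x_{M_s})$.
\item Check the equation
\begin{equation}\label{commute}
f_{s-1}(x)=f_s(\pi_s(x))
\end{equation}
on both members of the justifying pair of each variable outside $M_s$. If it
holds, their images under $\pi_s$ form a justifying pair in $f_s$. The pair
$a^0,a^1$ serves for $i$.
\end{enumerate}
A failed check ends the pass, in the way described below. Each step decreases
the number of variables plus the number of non-Boolean variables. So a complete
pass has at most $2n$ steps, and $f_m$ is a single Boolean variable. Each value
of $f_s$, $g_s$ or $\pi_s$ costs one membership query.

\begin{lemma}\label{pass}
At every step of a pass the following hold.
\begin{enumerate}
\item $M_s$ is a star of the restriction of $F$ that computes $f_{s-1}$.
\item An assignment that violates~(\ref{commute}) yields a conflict for $M_s$
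in $f_{s-1}$. In particular, (\ref{commute}) holds for all $x$ if $M_s$ is a
module.
\item Given a conflict for $M_s$ in $f_{s-1}$, we can strictly enlarge the
table in polynomial time while preserving (T1) and (T2).
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i',j'\in M_s$ be eligible. By (T2), $C_{i'j'}\cap X_{s-1}\subseteq M_s$,
and equality holds by the choice of $M_s$. By (T1), every gate that contains
$i'$ and $j'$ contains $M_s$. This proves 1.

Suppose $x$ violates~(\ref{commute}), and let $c'$ be its part outside $M_s$.
Put $\beta=g_s(x_{M_s})$. The assignments $x_{M_s}$ and $a^\beta_{M_s}$ give
the same value $\beta$ in the context $c$. In the context $c'$ they give the
two sides of~(\ref{commute}), which differ. So $c'$ is live, and the two
contexts disagree on one of these two assignments. This proves 2.

For 3, restore the fixed variables and the original names of the values. Since
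$M_s=C_{ij}\cap X_{s-1}$, the two contexts become contexts for $C_{ij}$ in $f$.
They are live, because the functions they give have nonconstant restrictions.
So we have a conflict for $C_{ij}$ in $f$. Lemma~\ref{grow} finds a variable
outside $C_{ij}$ that lies in every gate containing $C_{ij}$. Add it to
$C_{ij}$. Then, as long as some set $C$ of the table has elements $i',j'$ with
$C_{i'j'}\not\subseteq C$, replace $C$ by $C\cup C_{i'j'}$. Each of these
changes preserves (T1), and at the end (T2) holds.
\end{proof}

Whenever a conflict for some $M_s$ is found, we enlarge the table, abandon the
pass and begin a new one from $f$. The table can grow at most $n^3$ times, so
{\it at most $n^3$ passes are abandoned}.

A complete pass defines a read-once formula. For $s=1,\ldots,m$, apply the gate
$g_s$ to the current values of the variables in $M_s$, and let its output
replace them. The formula computes the bit $\pi_m(\cdots\pi_1(x)\cdots)$. This
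bit equals $f(x)$ whenever~(\ref{commute}) holds at each step of the
computation.

\section{The Learning Algorithms}
We first use membership queries only. After that we allow equivalence queries
and remove the restrictions on the weights.

\subsection{Membership Queries Only}

\begin{lemma}\label{just}
Given a justifying pair for every variable, $f\in\NET_t$ can be learned
properly and deterministically from membership queries in time $n^{O(t)}$.
\end{lemma}
\begin{proof}
Run passes as in Section~3. As soon as $M_s$ is chosen, apply Lemma~\ref{alg}
to $f_{s-1}$ and $M_s$. This is allowed, because $f_{s-1}\in\NET_t$, we have
justifying pairs for all its variables, and $M_s$ is a star. If a conflict is
found, abandon the pass. Otherwise $M_s$ is a module, and we have a
representation of $g_s$ in $\HS_t$.

One of the first $n^3+1$ passes is completed. In that pass~(\ref{commute})
holds for all $s$ and all $x$. So its formula is a network for $f$ with weights
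in $\{0,\ldots,t\}$.
\end{proof}

The justifying pairs are found by a standard argument for monotone classes;
compare~\cite{BHHK94}.

\begin{theorem}\label{main}
The class $\NET_t$ is properly and exactly learnable from membership queries
alone in deterministic time $n^{O(t)}$.
\end{theorem}
\begin{proof}
Keep a set $Y$ of variables with known justifying pairs, initially empty. Let
$f^0$ and $f^1$ be the functions on $Y$ obtained by setting all other variables
to $0$ and to $1$, respectively. Then
\begin{equation}\label{sandwich}
f^0(x_Y)\le f(x)\le f^1(x_Y)\quad\mbox{for all }x.
\end{equation}
Every query below is put to both $f^0$ and $f^1$. If the answers differ, raise
the variables outside $Y$ one at a time until $f$ changes. This gives a
justifying pair for a new variable. Add it to $Y$ and start again. There are at
most $n$ such restarts.

First query the parts on $Y$ of the known justifying pairs. If no answers
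differ, then by~(\ref{sandwich}) these parts are justifying pairs for both
$f^0$ and $f^1$. Then run the algorithm of Lemma~\ref{just}. (If $Y$ is empty,
ask the single possible query and output that constant.) A run that ends
without a restart is a valid run for $f^0$ and also for $f^1$. Its output
therefore equals both functions, and by~(\ref{sandwich}) it equals $f$.
\end{proof}

\subsection{Negative and Unbounded Weights}
With equivalence queries, justifying pairs can be collected by the following
method of~\cite{BHHK94}. Fix an assignment $p$. Keep a set $Y$, initially
empty, and let $f^Y$ be $f$ with the variables outside $Y$ fixed as in $p$.
Keep a justifying pair in $f^Y$ for every variable of $Y$. Run a learner for
$f^Y$, after reflecting variables as in Section~2.2, and submit its hypotheses
as hypotheses for $f$. When $Y$ is empty, the hypothesis is the constant $f(p)$.

Let $x$ be a counterexample. If $f(x)=f^Y(x_Y)$, give $x_Y$ to the learner.
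Otherwise reset variables of $x$ outside $Y$ to their values in $p$, one at a
time, as long as this can be done without changing $f(x)$. Let $D$ be the set
of variables outside $Y$ on which $x$ and $p$ still differ. It is nonempty, and
resetting any one of its variables changes $f$. So every variable of $D$ has a
justifying pair in $f^{Y\cup D}$, and the old pairs remain valid. Replace $Y$
by $Y\cup D$ and restart the learner. This happens at most $n$ times.

\begin{theorem}\label{signed}
Networks on Boolean variables with weights in $\{-t,\ldots,t\}$ are properly
and exactly learnable in time $n^{O(t)}$ from membership queries and at most
$n+1$ equivalence queries.
\end{theorem}
\begin{proof}
After the reflections, $f^Y\in\NET_t$. Learn it by Lemma~\ref{just} and submit
the result. Since the hypothesis equals $f^Y$, every counterexample
enlarges~$Y$.
\end{proof}

For large weights, counterexamples take over the role of the list $\cT$.

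\begin{theorem}\label{general}
Networks with arbitrary real weights over $\{0,\ldots,k-1\}^n$ are properly and
exactly learnable from membership and equivalence queries in deterministic
time $poly(n,\log k)$.
\end{theorem}
\begin{proof}
By the method above, we may assume that justifying pairs are given and that the
weights are non-negative. Run passes until one is completed. By
Lemmas~\ref{pass} and~\ref{star}, every $g_s$ is a halfspace, whether or not
$M_s$ is a module. Regard it as a halfspace over $\{0,\ldots,k-1\}^{M_s}$ by
keeping its weights and threshold. Start one copy of algorithm (B) for each
$g_s$, and let $\hat g_s$ be its current hypothesis. Submit the formula of the
pass with $\hat g_s$ in place of $g_s$. This is a network.

Given a counterexample $x$, use membership queries to compute $x^0=x$ and
$x^s=\pi_s(x^{s-1})$ for $s=1,\ldots,m$. There are two cases.

\noindent
{\bf Case I.} $f_{s-1}(x^{s-1})\ne f_s(x^s)$ for some $s$. By
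Lemma~\ref{pass} we enlarge the table. We abandon the pass and its copies
of~(B).

\noindent
{\bf Case II.} All these values agree. Then the bit $x^m$ equals $f(x)$, while
the hypothesis computes the other bit. At the first step $s$ where the two
computations differ, $\hat g_s$ and $g_s$ receive the same input and give
different outputs. Give this input to copy $s$ as a counterexample, and submit
the updated formula.

Each copy receives only correct counterexamples for one fixed halfspace. So
Case~II occurs $poly(n,\log k)$ times in each pass. At most $n^3$ passes are
abandoned, and the theorem follows.
\end{proof}

For Boolean variables, the argument applies to other gates as well.

\begin{theorem}\label{closure}
Let $\cal B$ be a class of monotone Boolean functions with a measure of size.
Suppose it contains the constants and is closed, without increase in size,
under fixing variables, renaming variables and adding irrelevant variables.
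Suppose $\cal B$ is exactly learnable in polynomial time from membership and
equivalence queries, with hypotheses that can be evaluated in polynomial time.
Then so are read-once formulas with gates from $\cal B$ and possibly negated
variables.
\end{theorem}
\begin{proof}
For Boolean variables, Section~2.3 and Section~3 use only that the gates are
monotone. The proof of Lemma~\ref{star} shows that every $g_s$ is in $\cal B$,
and that it is constant or has size at most that of a gate of the target.
Follow the proof of Theorem~\ref{general} with the learner for $\cal B$ in
place of (B). A membership query to $g_s$ is answered by one membership query
to~$f$.
\end{proof}

For example, monotone DNF formulas are learnable in this model~\cite{A88}.
Hence so are read-once formulas of any depth whose gates are monotone DNF
formulas of polynomial size.

\begin{thebibliography}{99}

\bibitem{AAB14} H. Abasi, A. Z. Abdi and N. H. Bshouty. Learning Boolean
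halfspaces with small weights from membership queries. {\it ALT}, 2014.

\bibitem{AAB99} E. Abboud, N. Agha, N. H. Bshouty, N. Radwan and F. Saleh.
Learning threshold functions with small weights using membership queries.
{\it COLT}, 1999.

\bibitem{A88} D. Angluin. Queries and concept learning. {\it Machine Learning}
2, 1988.

\bibitem{AHK93} D. Angluin, L. Hellerstein and M. Karpinski. Learning read-once
formulas with queries. {\it J. ACM} 40, 1993.

\bibitem{B05} J. C. Bioch. The complexity of modular decomposition of Boolean
functions. {\it Discrete Applied Mathematics} 149, 2005.

\bibitem{BE65} Z. W. Birnbaum and J. D. Esary. Modules of coherent binary
systems. {\it J. SIAM} 13, 1965.

\bibitem{BHH95} N. H. Bshouty, T. R. Hancock and L. Hellerstein. Learning
Boolean read-once formulas over generalized bases. {\it J. Comput. System Sci.}
50, 1995.

\bibitem{BHHK94} N. H. Bshouty, T. R. Hancock, L. Hellerstein and M. Karpinski.
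An algorithm to learn read-once threshold formulas, and transformations between
learning models. {\it Computational Complexity} 4, 1994.

\bibitem{CV10} D. V. Chistikov and A. A. Voronenko. Learning read-once
functions using subcube identity queries. arXiv:1007.1073, 2010.

\bibitem{HGM94} T. R. Hancock, M. Golea and M. Marchand. Learning
nonoverlapping perceptron networks from examples and membership queries.
{\it Machine Learning} 16, 1994.

\bibitem{HNW93} R. Heiman, I. Newman and A. Wigderson. On read-once threshold
formulae and their randomized decision tree complexity. {\it Theoretical
Computer Science} 107, 1993.

\bibitem{KLV94} M. Kearns, M. Li and L. Valiant. Learning Boolean formulas.
{\it J. ACM} 41, 1994.

\bibitem{KV94} M. Kearns and L. Valiant. Cryptographic limitations on learning
Boolean formulae and finite automata. {\it J. ACM} 41, 1994.

\bibitem{L87} J.-L. Lambert. Une borne pour les g\'en\'erateurs des solutions
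enti\`eres positives d'une \'equation diophantienne lin\'eaire. {\it C. R.
Acad. Sci. Paris S\'er. I} 305, 1987.

\bibitem{MT94} W. Maass and G. Tur\'an. How fast can a threshold gate learn? In
{\it Computational Learning Theory and Natural Learning Systems}, Vol.~1, MIT
Press, 1994.

\end{thebibliography}

\end{document}
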